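# Minimax Estimation of the Quantile Intercepts in Distributed Sparse Composite Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Composite quantile regression estimates a slope vector and one intercept for each quantile level. With $N$ observations, $p$ covariates and $s$ nonzero slopes, the existing distributed theory gives the slope and the intercepts (on average) the same error $\delta^{1/2}$, where $\delta=s\log(p\vee N)/N$. We determine the minimax rate for the intercepts, up to constants, when $s\le p^{1/2-\kappa}$ for some $\kappa>0$. It is $N^{-1/2}+\delta$ for a Lipschitz noise density, and $N^{-1/2}+\delta^{3/4}$ without any smoothness. A single polynomial-time distributed algorithm attains the first rate, and attains the second under unimodal noise. It allows any number of quantile levels and a local sample size linear in $s$. For Gaussian designs, an exhaustive search on the pooled data attains the second rate without unimodality.

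*Key words and phrases:* Composite quantile regression, distributed estimation, minimax rate, residual distribution, unimodal noise.

## 1. Introduction

The composite quantile regression (CQR) of Zou and Yuan (2008) fits several conditional quantiles with a common slope. It needs no moments of the noise, and so it is well suited to large, heavy-tailed data sets stored on many machines. Its theory has concentrated on the slope. However, the intercepts describe the noise distribution and set the width of prediction intervals. We ask how accurately they can be estimated in ultrahigh dimensions.

Consider the model
$$Y=\mathbf x^{\mathrm T}\boldsymbol\beta^*+\varepsilon,\tag{1.1}$$
where $\mathbf x\in\mathbb R^p$ has mean zero and $\boldsymbol\beta^*$ is $s$-sparse, that is, it has at most $s$ nonzero entries. The noise $\varepsilon$ is independent of $\mathbf x$, absorbs the constant term, and has distribution function $F$. The CQR intercepts at levels $\tau_1,\dots,\tau_K$ are $\alpha_k^*=F^{-1}(\tau_k)$. There are $N=mn$ independent observations, with $n$ on each of $m$ nodes. Put
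$$d=s\log(p\vee N),\qquad \delta=d/N,\qquad \rho=(d/n)^{1/2}.$$

The main result of Chen et al. (2023), their Theorem 2, states that after $t$ rounds of communication
$$|\widehat{\boldsymbol\beta}^{(t)}-\boldsymbol\beta^*|_2+K^{-1/2}|\widehat{\boldsymbol\alpha}^{(t)}-\boldsymbol\alpha^*|_2=O_p(\delta^{1/2}+s^{t/2}\rho^{t+1}).\tag{1.2}$$
It assumes a Lipschitz density, the irrepresentable condition, $s,K=O(n^r)$ with $r<1/3$, and an initial estimate without false positives. The leading term agrees with the pooled bound of Gu and Zou (2020).

Related distributed methods cover covariate-dependent noise (Tan et al., 2022; Wang and Shen, 2024), rank losses (Zhang et al., 2026), corrupted nodes (Wu and Shi, 2026) and decentralized networks (Yang et al., 2026). Their focus is the regression coefficient vector. Residual distributions in growing dimensions have been studied for smooth densities by Portnoy (1986), Mammen (1996) and Chen and Lockhart (2001). We know of no minimax theory for the intercepts under rough noise, even with pooled data.

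We improve both parts of (1.2). For the slope, we remove the factor $s^{t/2}$ and all the assumptions just listed, requiring only $n\ge Cd$ and a well-conditioned sub-Gaussian design. Our main results concern the intercepts.

| Noise law | $\max_k\lvert\widehat\alpha_k-\alpha_k^*\rvert$ | Attained by |
|---|---|---|
| Lipschitz density, as in (1.2) | $N^{-1/2}+\delta$ | Algorithm 1 |
| $\gamma$-Hölder density, $1/2\le\gamma\le1$ | $N^{-1/2}+\delta^{(1+\gamma)/2}$ | Algorithm 1 |
| Unimodal, no smoothness | $N^{-1/2}+\delta^{3/4}$ | Algorithm 1 |
| No smoothness or shape condition, Gaussian design | $N^{-1/2}+\delta^{3/4}$ | Pooled search |

Each row assumes the usual lower bound on the density near the target quantiles. Each is minimax optimal, with no logarithmic gap, when $s\le p^{1/2-\kappa}$. The first two upper bounds use a standard Taylor argument. The exponent $3/4$ comes from a different mechanism: a rough feature of $F$ that biases the residual quantiles also carries information about the slope, and this information can be used to reduce the bias.

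Section 2 constructs the algorithm, Section 3 states the theory, and Section 4 concludes. The proofs are in the Supplementary Material that follows.

We write $c,C$ for positive constants that may change between appearances and depend only on the constants in the stated conditions. The relation $a\asymp b$ means $cb\le a\le Cb$. For a vector $\mathbf u$, $|\mathbf u|_q$ is its $\ell_q$-norm, $|\mathbf u|_{(s)}$ is the $\ell_2$-norm of its $s$ entries of largest magnitude, and $\|\mathbf u\|=|\mathbf u|_2+s^{-1/2}|\mathbf u|_1$. The length of an interval $A$ is $|A|$. We set $\Sigma=E(\mathbf x\mathbf x^{\mathrm T})$ and $e_{\boldsymbol\beta}=Y-\mathbf x^{\mathrm T}\boldsymbol\beta$. We call $F$ unimodal if it is convex to the left of some point and concave to the right. This allows jumps of the density, an unbounded peak, and an atom at the mode.

## 2. Distributed Sparse CQR

### 2.1 The residual bias and the Newton update

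Define the concentration function and the second modulus of smoothness of $F$ by
$$L(h)=\sup_{|A|\le h}\mathrm{pr}(\varepsilon\in A),\qquad W(h)=\sup_{y\in\mathbb R,\ 0\le u\le h}|F(y+u)-2F(y)+F(y-u)|,$$
with $L(\infty)=1$. Let $\boldsymbol\Delta=\boldsymbol\beta^*-\boldsymbol\beta$ and suppose $|\boldsymbol\Delta|_2\le R$. The distribution function of $e_{\boldsymbol\beta}=\varepsilon+\mathbf x^{\mathrm T}\boldsymbol\Delta$ differs from $F$ by at most $CW(R)$; see Lemma 3. For a Lipschitz density this is $O(R^2)$. At a jump of the density, the bias is of order $|\boldsymbol\Delta|_2$. In that case, a slope error of order $\delta^{1/2}$ passes directly to the residual quantiles.

We therefore let the Newton update choose its score. Take the kernel
$$\mathcal K(u)=\frac{3}{8\pi}\left\{\frac{\sin(u/4)}{u/4}\right\}^4,$$
a probability density whose Fourier transform is supported on $[-1,1]$. Put $\phi_1(u)=\int_{-\infty}^u\mathcal K$ and $\phi_2=\mathcal K$. The first is a smoothed quantile score. The second is a limiting difference of two such scores at neighboring levels. For $j=1,2$, define
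$$b_j(h,a)=E\phi_j'\{(\varepsilon-a)/h\},\qquad B_j(h)=\sup_a|b_j(h,a)|.$$
To first order, $hE[\mathbf x\phi_j\{(e_{\boldsymbol\beta}-a)/h\}]$ equals $b_j(h,a)\Sigma\boldsymbol\Delta$, so either score yields a Newton step.

The following heuristic is made rigorous in the proofs. The first score has signal $L(h)$ and noise $\delta^{1/2}$. For unimodal $F$, the second has signal at least $cW(h)$ and noise about $\{\delta L(h)\}^{1/2}$. Both steps stall at a radius $R$ only if
$$L(R)\le C\delta^{1/2}\quad\text{and}\quad W(R)\le C\{\delta L(R)\}^{1/2}\le C\delta^{3/4}.$$
Thus the bias is already small whenever the slope stops improving.

### 2.2 Distributed estimation

Assume for convenience that $n$ is a multiple of four. Each node splits its data into a training half and a holdout half. Let $P_N$ be the average over all training observations, and let $\widehat\Sigma_1$ be the average of $\mathbf x\mathbf x^{\mathrm T}$ over the training half of the first node. The tuning constants $\mu,C_0,C_1$ below are fixed in the proofs.

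An *update* takes an $s$-sparse vector $\boldsymbol\beta$ and a radius $R$, and returns a new pair $(\boldsymbol\beta^+,R^+)$. It does nothing if $R=0$. Otherwise, for $h$ in the grid $\mathcal G(R)=\{2^iR:i\in\mathbb Z,\ 1\le2^i\le N\}$, compute
$$\widehat b_j(h,a)=P_N\phi_j'\{(e_{\boldsymbol\beta}-a)/h\},\qquad \widehat B_j(h)=\max_{a\in h\mathbb Z}|\widehat b_j(h,a)|.$$
Set $\widehat v_1(h)=\delta^{1/2}$, $\widehat v_2(h)=\{\delta\widehat B_1(h)\}^{1/2}+\delta^{7/8}$, and
$$\widehat\eta=\min_{j\in\{1,2\},\,h\in\mathcal G(R)}\left\{\rho R+\frac{R^2}{h}+\frac{h\widehat v_j(h)}{\widehat B_j(h)}\right\}.\tag{2.1}$$
If $C_1\widehat\eta\ge R$, keep the old pair. Otherwise let $(j,h)$ attain (2.1), let $a$ attain $\widehat B_j(h)$, and form
$$\mathbf z=\frac{h}{\widehat b_j(h,a)}P_N\big[\mathbf x\,\phi_j\{(e_{\boldsymbol\beta}-a)/h\}\big].$$
The first node then solves
$$\min_{\mathbf b}\ \tfrac12(\mathbf b-\boldsymbol\beta)^{\mathrm T}\widehat\Sigma_1(\mathbf b-\boldsymbol\beta)-\mathbf z^{\mathrm T}(\mathbf b-\boldsymbol\beta)+C_0\widehat\eta s^{-1/2}|\mathbf b|_1.\tag{2.2}$$
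It obtains $\boldsymbol\beta^+$ by keeping the $s$ entries of largest magnitude in a minimizer, and sets $R^+=C_1\widehat\eta$. If no minimizer exists, it keeps the old pair. The surrogate (2.2) follows Shamir et al. (2014), Jordan et al. (2019) and Chen et al. (2020, 2023).

To initialize, the first node groups its training observations into $n/4$ pairs, with differences $(\widetilde{\mathbf x}_i,\widetilde Y_i)$. In the spirit of the rank lasso (Wang et al., 2020), it solves
$$\min_{\mathbf b}\ \frac4n\sum_{i=1}^{n/4}|\widetilde Y_i-\widetilde{\mathbf x}_i^{\mathrm T}\mathbf b|+\mu s^{-1/2}|\mathbf b|_1.\tag{2.3}$$
Let $\boldsymbol\beta^{\rm ini}$ keep the $s$ entries of largest magnitude in a solution. Let $R^{\rm ini}=2\widehat\sigma/\mu$, where $\widehat\sigma$ is the distance between the $0.2$ and $0.8$ quantiles of that node's training residuals at $\boldsymbol\beta^{\rm ini}$.

**Algorithm 1.** Distributed estimation of the slope and the intercepts.

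1. On the first node, compute $(\boldsymbol\beta^{\rm ini},R^{\rm ini})$. Apply two updates using only its own training data, with $\rho^2$ in place of $\delta$. Call the result $(\widehat{\boldsymbol\beta}^{(0)},R_0)$.
2. For $g=1,\dots,t$, broadcast $\widehat{\boldsymbol\beta}^{(g-1)}$ and collect the training residuals. Broadcast the selected $(j,h,a)$ and collect the local sums that form $\mathbf z$. Complete the update to obtain $(\widehat{\boldsymbol\beta}^{(g)},R_g)$.
3. Collect the holdout residuals at $\widehat{\boldsymbol\beta}^{(t)}$, with empirical distribution function $\widehat F$. Output $\widehat{\boldsymbol\beta}^{(t)}$ and $\widehat\alpha_k^{(t)}=\widehat F^{-1}(\tau_k)$.

A node sends $O(p+n)$ numbers per round. When $p\ge n$, this is within the $O(p+K)$ cost of Chen et al. (2023). The computation takes polynomial time, because locations $a$ farther than $Nh$ from every residual have $|\widehat b_j|\le CN^{-4}$ and cannot trigger an update.

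## 3. Theoretical Results

Let $\sigma=F^{-1}(0.9)-F^{-1}(0.1)$. We use the following conditions.

**(C1)** The covariate has mean zero and is independent of $\varepsilon$. For every unit vector $\mathbf u$, $\mathbf u^{\mathrm T}\Sigma\mathbf u\ge1/c_0$ and $E\exp\{(\mathbf u^{\mathrm T}\mathbf x)^2/c_0\}\le2$.

**(C2)** The vector $\boldsymbol\beta^*$ is $s$-sparse, and $n\ge C_*d$ for a sufficiently large constant $C_*$.

**(C3)** We have $\sigma\le c_1$. For each $k$ and each interval $A\subseteq[\alpha_k^*-1/c_1,\alpha_k^*+1/c_1]$, $\mathrm{pr}(\varepsilon\in A)\ge|A|/c_1$.

**(C4)** The noise has a density $f$ with $|f(y)-f(y')|\le c_1|y-y'|^\gamma$, where $0\le\gamma\le1$.

For large $N$, the assumptions of Chen et al. (2023) imply all four conditions, with $\gamma=1$. Condition (C3) fixes the scale and converts bounds on $F$ into bounds on its quantiles. The algorithm uses $s$ and $c_0$, and needs no knowledge of $F$.

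We begin with a single update. Write $v(h)=\{\delta L(h)\}^{1/2}+\delta^{7/8}$.

**Theorem 1.** *Assume (C1) and (C2), and let $F$ be arbitrary. With probability at least $1-C/N$, the following holds for all $s$-sparse $\boldsymbol\beta$ and all $R>0$ with $|\boldsymbol\beta-\boldsymbol\beta^*|_2\le R$. The update satisfies $|\boldsymbol\beta^+-\boldsymbol\beta^*|_2\le R^+\le R$ and*
$$R^+\le C\min_{h\in\mathcal G(R)}\left[\rho R+\frac{R^2}h+h\min\left\{\frac{\delta^{1/2}}{L(h)},\frac{v(h)}{B_2(h)}\right\}\right].$$

Iterating this bound gives the rate for the slope.

**Theorem 2.** *Assume (C1) and (C2), and let $F$ be arbitrary. With probability at least $1-C/N$, for all $t\ge0$,*
$$|\widehat{\boldsymbol\beta}^{(t)}-\boldsymbol\beta^*|_2\le R_t\le C\sigma\{\delta^{1/2}+(C\rho)^{t+1}\}.$$

In particular, $R_t\le C\sigma\delta^{1/2}$ once
$$t\ge\log m/\log(cn/d).\tag{3.1}$$
The corresponding condition for (1.2) has $sd$ in place of $d$. We now state the main result.

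**Theorem 3.** *Assume (C1)–(C3). Let $K$ be arbitrary and $1\le\ell\le cN$. With probability at least $1-2e^{-\ell}-C/N$, the following hold.*

*(a) If (C4) and (3.1) hold, then*
$$|\widehat{\boldsymbol\alpha}^{(t)}-\boldsymbol\alpha^*|_\infty\le C\{(\ell/N)^{1/2}+\delta^{(1+\gamma)/2}\}.$$

*(b) If $F$ is unimodal and $t\ge C\{\log m/\log(n/d)+\log\log N\}$, then*
$$|\widehat{\boldsymbol\alpha}^{(t)}-\boldsymbol\alpha^*|_\infty\le C\{(\ell/N)^{1/2}+\delta^{3/4}\}.$$

Under the assumptions of (1.2), part (a) gives $|\widehat{\boldsymbol\alpha}^{(t)}-\boldsymbol\alpha^*|_2=O_p\{(K/N)^{1/2}\}$ after a constant number of rounds. This removes the whole factor $(s\log N)^{1/2}$.

If the data are pooled and computation is unrestricted, the exponent $3/4$ needs no shape condition.

**Theorem 4.** *Assume (C1) and (C2), with $\mathbf x$ Gaussian and $\Sigma$ unknown. There is an estimator $\widetilde F$ such that, for every noise law $F$ and every $\ell\ge1$,*
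$$\sup_y|\widetilde F(y)-F(y)|\le(\ell/N)^{1/2}+C\delta^{3/4}$$
*with probability at least $1-2e^{-\ell}-C/N$. Under (C3) and for $\ell\le cN$, its quantiles satisfy the bound in Theorem 3(b).*

The next theorem shows that no estimator improves the rates in the table, even with access to all the data.

**Theorem 5.** *Let $\mathbf x\sim\mathcal N(0,I_p)$, $d\le N$, $s\le p^{1/2-\kappa}$ and $\tau_1,\dots,\tau_K\in[\tau_0,1-\tau_0]$, for constants $\kappa,\tau_0>0$. Let $\mathcal F_\gamma$ be the class of unimodal laws satisfying (C3) and (C4), with $c_1$ sufficiently large in terms of $\tau_0$. Then every estimator $\widehat{\boldsymbol\alpha}$ satisfies*
$$\sup_{s\text{-sparse }\boldsymbol\beta^*,\ F\in\mathcal F_\gamma}\mathrm{pr}\Big[|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha^*|_\infty\ge c\big\{N^{-1/2}+\delta^{\max\{3/4,(1+\gamma)/2\}}\big\}\Big]\ge\frac16.$$
*The same lower bound holds for estimating $F$ in the supremum norm. For $\gamma=1$, it also holds for $K^{-1/2}|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha^*|_2$.*

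Algorithm 1 is therefore minimax over $\mathcal F_\gamma$ for all $\gamma\in[0,1]$ simultaneously, and the exponent has an elbow at $\gamma=1/2$. In this regime, root-$N$ estimation is possible exactly when $d=O(N^{1/2})$ for Lipschitz densities, and exactly when $d=O(N^{1/3})$ for unimodal laws.

The following result is evidence, in the low-degree framework (Kunisky et al., 2019), that efficient algorithms need some condition such as unimodality. It does not prove hardness for all such algorithms. Its periodic construction is borrowed from the continuous learning-with-errors problem (Bruna et al., 2021).

**Proposition 1.** *In the setting of Theorem 5, let $p\ge2$ and $1\le D\le N$. There are noise laws $F_0,F_1$ with bounded densities, satisfying (C3) at level $1/2$, whose medians differ by at least $c\{s\log p/(ND\log N)\}^{1/2}$ and for which the following holds. Let $\mathbb P_0$ have slope zero and noise $F_0$, and let $\mathbb P_1$ have a suitable random $s$-sparse slope and noise $F_1$. If $T\in L^2(\mathbb P_0)$ is a polynomial of degree at most $D$ in each $\mathbf x_i$, with coefficients depending arbitrarily on the responses, then*
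$$(E_1T-E_0T)^2\le2p^{-\kappa}\operatorname{var}_0(T).$$

Several ingredients have precedents. Estimating a score from a smoothed density goes back to Stone (1975), with finite-sample versions in Gupta et al. (2023). It is classical that irregular noise permits faster location estimation (Ibragimov and Has'minskii, 1981). Adaptive versions for location and regression are given by Kao et al. (2024), Compton and Valiant (2025), Compton and Schramm (2026) and Wang and Gao (2026). We use this effect to estimate the noise law itself. The sparse mixture behind Theorem 5 is that of Ingster et al. (2010) and Verzelen (2012), where it hides a change of order $\delta$ in a Gaussian noise variance. Here it hides the blurring of a small step in the density.

## 4. Conclusion

The CQR intercepts can be estimated polynomially faster than the slope. Without smoothness, the cost of the unknown slope is exactly of order $\delta^{3/4}$, and a distributed algorithm attains this rate under unimodal noise. The sharp rate when $s$ is near or above $p^{1/2}$ remains open, as does the sharp dependence of the $\ell_2$-error on a growing $K$ under rough noise.

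## Supplementary Material

### S1. Auxiliary lemmas

We write $P$ for expectation over a new observation. We repeatedly use
$$|\mathbf w^{\mathrm T}\mathbf u|\le|\mathbf w|_{(s)}\|\mathbf u\|,\qquad|\boldsymbol\beta^*+\mathbf u|_1-|\boldsymbol\beta^*|_1\ge|\mathbf u|_1-2s^{1/2}|\mathbf u|_2.\tag{S.1}$$
The first inequality holds because every entry of $\mathbf w$ outside the largest $s$ is at most $s^{-1/2}|\mathbf w|_{(s)}$ in magnitude. The second follows by splitting $\mathbf u$ along the support of $\boldsymbol\beta^*$.

Taking a $1/2$-net on each support gives a symmetric set $\mathcal U$ of at most $e^{Cd}$ unit $s$-sparse vectors, with $|\mathbf w|_{(s)}\le2\max_{\mathbf u\in\mathcal U}\mathbf u^{\mathrm T}\mathbf w$. Under (C2), $\delta\le\rho^2$ and $\rho$ is as small as we need.

**Lemma 1.** *Under (C1) and (C2), the following hold with probability at least $1-C/N$.*

*(a) For all $s$-sparse $\boldsymbol\beta$, all $h\in(0,\infty]$ and all intervals $A$ with $|A|\le h$,*
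$$|(P_N-P)I(e_{\boldsymbol\beta}\in A)|+|(P_N-P)\mathbf xI(e_{\boldsymbol\beta}\in A)|_{(s)}\le Cv(h).$$
*The same holds for the training half of the first node, with $\rho^2$ in place of $\delta$.*

*(b) For all $\mathbf w$, $|(\widehat\Sigma_1-\Sigma)\mathbf w|_{(s)}\le C\rho\|\mathbf w\|$.*

*Proof.* Consider the sets $G=\{\mathbf u^{\mathrm T}\mathbf x>y,\ e_{\boldsymbol\beta}\in A\}$, where $\mathbf u\in\mathcal U$ and $y\ge-\infty$. For a fixed support of $\boldsymbol\beta$, the second event is an intersection of two half-spaces in dimension $s+1$. By Sauer's lemma, these sets induce at most $S\le e^{Cd}$ subsets of any $N$ points.

Put $\epsilon=\log(NS)/N$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give $|(P_N-P)G|\le C\{(\epsilon PG)^{1/2}+\epsilon\}$ for all $G$, with probability at least $1-C/N$. Conditioning on $\mathbf x$ gives $PG\le\mathrm{pr}(\mathbf u^{\mathrm T}\mathbf x>y)L(h)$. Hence
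$$|(P_N-P)G|\le C\{\delta L(h)\,\mathrm{pr}(\mathbf u^{\mathrm T}\mathbf x>y)\}^{1/2}+C\delta.\tag{S.2}$$
Taking $y=-\infty$ bounds the first term in (a).

For the second term, let $y_0=\log(1/\delta)$ and write
$$(\mathbf u^{\mathrm T}\mathbf x)_+=\int_0^{y_0}I(\mathbf u^{\mathrm T}\mathbf x>y)\,dy+(\mathbf u^{\mathrm T}\mathbf x-y_0)_+.$$
By (S.2), the integral contributes at most $C\{\delta L(h)\}^{1/2}+C\delta y_0\le Cv(h)$. Moreover, $E\exp\{(\mathbf u^{\mathrm T}\mathbf x-y_0)_+\}\le1+C\delta$. Chernoff's bound and a union bound over $\mathcal U$ give $(P_N+P)(\mathbf u^{\mathrm T}\mathbf x-y_0)_+\le C\delta$ with probability at least $1-1/N$. Applying these bounds to $\pm\mathbf u$ proves (a). The argument for the first node is identical.

For (b), Bernstein's inequality for sub-exponential variables gives $|\mathbf u^{\mathrm T}(\widehat\Sigma_1-\Sigma)\mathbf u'|\le C\rho$ on $\mathcal U\times\mathcal U$, with probability at least $1-1/N$. Thus $|(\widehat\Sigma_1-\Sigma)\mathbf u|_{(s)}\le C\rho$ on $\mathcal U$, and (S.1) finishes the proof. ∎

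**Lemma 2.** *Under (C1) and (C2), for a sufficiently small constant $\mu$, we have $|\boldsymbol\beta^{\rm ini}-\boldsymbol\beta^*|_2\le R^{\rm ini}\le C\sigma$ with probability at least $1-C/N$.*

*Proof.* Let $\sigma_0\le\sigma$ be the smallest length of a closed interval with $F$-mass at least $1/2$. The differenced noise $\widetilde\varepsilon$ is symmetric and $\mathrm{pr}(|\widetilde\varepsilon|\le\sigma_0)\ge1/4$. Therefore
$$E(|\widetilde\varepsilon-y|-|\widetilde\varepsilon|)=E(|y|-|\widetilde\varepsilon|)_+\ge(|y|-\sigma_0)/4.$$
By (C1) and Hölder's inequality, $E|\widetilde{\mathbf x}^{\mathrm T}\mathbf u|\ge12\mu|\mathbf u|_2$ for small $\mu$.

Fix $r>\sigma_0/\mu$. Let $V$ be the supremum, over $\|\mathbf u\|\le r$, of the absolute difference between the sample mean and the expectation of $|\widetilde\varepsilon-\widetilde{\mathbf x}^{\mathrm T}\mathbf u|-|\widetilde\varepsilon|$. Let $\xi_i$ be independent random signs. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and (S.1) give, for $\lambda>0$,
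$$Ee^{\lambda V}\le E\exp\Big\{4\lambda r\Big|\frac4n\sum_i\xi_i\widetilde{\mathbf x}_i\Big|_{(s)}\Big\}\le\exp(Cd+C\lambda^2r^2/n).$$
Thus $V\le C\rho r\le\mu r/2$ with probability at least $1-1/N$.

On this event, if $\|\mathbf u\|=r$, the objective (2.3) at $\boldsymbol\beta^*+\mathbf u$ exceeds its value at $\boldsymbol\beta^*$ by at least
$$3\mu|\mathbf u|_2-\sigma_0/4-\mu r/2+\mu(s^{-1/2}|\mathbf u|_1-2|\mathbf u|_2)=\mu r/2-\sigma_0/4>0.$$
By convexity, every minimizer is within $r$ of $\boldsymbol\beta^*$. Now let $r\downarrow\sigma_0/\mu$. Projection onto the $s$-sparse vectors at most doubles the $\ell_2$-error, so $|\boldsymbol\beta^{\rm ini}-\boldsymbol\beta^*|_2\le2\sigma_0/\mu$.

By Lemma 1(a), the empirical and population probabilities of residual intervals on the first node differ by at most $0.01$. The interval defining $\widehat\sigma$ therefore has population residual mass at least $1/2$. Some translate of it has $F$-mass at least $1/2$, so $\widehat\sigma\ge\sigma_0$. Conversely, Chebyshev's inequality gives $|\mathbf x^{\mathrm T}(\boldsymbol\beta^{\rm ini}-\boldsymbol\beta^*)|\le C\sigma_0$ with $P$-probability at least $0.99$. The interval therefore lies in $[F^{-1}(0.1)-C\sigma_0,F^{-1}(0.9)+C\sigma_0]$, and $\widehat\sigma\le C\sigma$. ∎

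**Lemma 3.** *For every $F$, all $r,h>0$ and every random variable $U$ with mean zero,*
$$\sup_y|EF(y-U)-F(y)|\le\Big(1+\frac{EU^2}{2r^2}\Big)W(r),\qquad L(h)\le W(r)+\frac hrL(r).$$

*Proof.* We use the classical Steklov mean $G(y)=EF(y+rV)$, where $V$ is the sum of two independent uniform variables on $[-1/2,1/2]$. Symmetry of $V$ gives $|G-F|\le W(r)/2$. Also $0\le G'\le L(r)/r$, and $G'$ is absolutely continuous with
$$G''(y)=r^{-2}\{F(y+r)-2F(y)+F(y-r)\}$$
almost everywhere. Replace $F$ by $G$. Taylor's formula gives the first claim, and the bound on $G'$ gives the second. ∎

The next lemma says that smoothing cannot hide the roughness of a unimodal law.

**Lemma 4.** *If $F$ is unimodal, then $W(h)\le CB_2(h)$ for all $h>0$, with an absolute constant $C$.*

*Proof.* By scaling, take $h=1$ and write $B=B_2(1)$. Convolution with a normal law preserves unimodality (Ibragimov, 1956) and does not increase $B$. As the normal variance tends to zero, second differences converge whenever their three arguments are continuity points of $F$. Right-continuity then covers all other points. After a translation, we may therefore assume that $F$ has a smooth density $f$, with $f'$ integrable and $yf'(y)\le0$.

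Fix a nonnegative Schwartz function $\chi$ with $\chi\ge1$ on $[-3,3]$ and Fourier support in $[-1/2,1/2]$. For example, take a multiple of the square of the inverse transform of a nonnegative even bump on $[-1/4,1/4]$.

The Fourier transform of $\mathcal K$ is a cubic spline, twice continuously differentiable and positive on $(-1,1)$. Let $g(y)$ be $\chi(y)$ or $y\chi(y)$. The ratio of the transforms of $g$ and $\mathcal K$ is twice continuously differentiable with compact support. Hence $g$ is the convolution of $\mathcal K$ with an integrable function. Since $\int\mathcal K(y-a)f'(y)\,dy=-b_2(1,a)$, we obtain
$$\sup_a\Big|\int g(y-a)f'(y)\,dy\Big|\le CB.\tag{S.3}$$
Write $y=(y-a)+a$ and use $yf'(y)\le0$. Then (S.3) yields
$$\int|y|\,\chi(y-a)\,|f'(y)|\,dy\le C(1+|a|)B.\tag{S.4}$$

For $0\le u\le1$, we have
$$F(a+u)-2F(a)+F(a-u)=\int\Lambda f',\qquad\Lambda(y)=(u-|y-a|)_+.$$
If $|a|\ge2$, then $|y|\ge(1+|a|)/3$ on the support of $\Lambda$, and (S.4) bounds the integral by $CB$ in absolute value.

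If $|a|<2$, then $\Lambda$ is supported in $[-3,3]$. The function $\Lambda-\Lambda(0)\chi/\chi(0)$ is Lipschitz and vanishes at zero, so its absolute value is at most $C|y|\chi(y)$ everywhere. Now apply (S.3) and (S.4), both centered at zero. ∎

### S2. Proof of Theorem 1

Work on the event of Lemma 1. Put $U=\mathbf x^{\mathrm T}\boldsymbol\Delta$, $v_1=\delta^{1/2}$ and $v_2=v(h)\le2v_1$.

*Step 1: deviations.* A smooth function $\phi$ restricted to $[i,i+1)$ is a signed mixture of indicators of subintervals, with total weight at most $|\phi(i)|+\int_i^{i+1}|\phi'|$. These weights are summable over $i\in\mathbb Z$ for $\phi=\mathcal K$ and $\phi=\mathcal K'$. The function $\phi_1$ is a mixture of indicators of half-lines. Lemma 1(a) therefore gives, uniformly in $h$ and $a$,
$$\Big|(P_N-P)\phi_j'\Big(\frac{e_{\boldsymbol\beta}-a}h\Big)\Big|\le Cv(h),\qquad\Big|(P_N-P)\,\mathbf x\phi_j\Big(\frac{e_{\boldsymbol\beta}-a}h\Big)\Big|_{(s)}\le Cv_j.$$
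The same decomposition, together with $\mathcal K\ge c$ on $[0,1]$, shows that $B_1(h)\asymp L(h)$.

*Step 2: linearization.* Bernstein's inequality for band-limited functions states that $\sup|g'|\le h^{-1}\sup|g|$ if $g$ is bounded and has Fourier support in $[-1/h,1/h]$. Applied to $b_j(h,\cdot)$, it gives $|\partial_ab_j|\le B_j/h$. Applied to $\widehat b_j(h,\cdot)$, it gives $\widehat B_j\ge\frac12\sup_a|\widehat b_j|$.

The function $g(u)=E\phi_j\{(\varepsilon+u-a)/h\}$ satisfies $hg'(u)=b_j(h,a-u)$ and $h^2|g''|\le B_j$. Condition on $\mathbf x$, expand at $U=0$, and use $E\mathbf x=0$. Together with Step 1, this gives
$$|\widehat b_j(h,a)-b_j(h,a)|\le C\{B_jR/h+v(h)\},\tag{S.5}$$
$$\big|hP_N[\mathbf x\phi_j\{(e_{\boldsymbol\beta}-a)/h\}]-b_j(h,a)\Sigma\boldsymbol\Delta\big|_{(s)}\le C(B_jR^2/h+hv_j).\tag{S.6}$$
By (S.5), there is a constant $C'\ge1$ such that, whenever $h\ge C'R$,
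$$\widehat B_j+v(h)\asymp B_j+v(h).\tag{S.7}$$
For every $\epsilon>0$, we have $v(h)\le\epsilon L(h)+(1+1/\epsilon)\delta^{7/8}$. The case $j=1$ of (S.7) thus gives $\widehat B_1+\delta^{7/8}\asymp L(h)+\delta^{7/8}$. Consequently, $\widehat v_j\asymp v_j$ for $h\ge C'R$.

*Step 3: validity of the radius.* Take $C_1\ge C'$ and suppose $C_1\widehat\eta<R$. The selected $(j,h)$ then has $h>C_1R$ and $\widehat v_j<\widehat B_j$, so (S.7) gives $B_j\le C\widehat B_j$. Since $\boldsymbol\Delta$ is $2s$-sparse, $\|\boldsymbol\Delta\|\le3R$. By (S.5), (S.6) and Lemma 1(b),
$$|\mathbf z-\widehat\Sigma_1\boldsymbol\Delta|_{(s)}\le C(\rho R+R^2/h+h\widehat v_j/\widehat B_j)=C\widehat\eta.$$
This constant does not depend on $C_1$. Choose $C_0$ so that the right-hand side is at most $\xi=C_0\widehat\eta/2$.

Suppose the objective (2.2) at $\boldsymbol\beta^*+\mathbf u$ is no larger than at $\boldsymbol\beta^*$. Then (S.1) gives
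$$\tfrac12\mathbf u^{\mathrm T}\widehat\Sigma_1\mathbf u+\xi s^{-1/2}|\mathbf u|_1\le5\xi|\mathbf u|_2.$$
Hence $\|\mathbf u\|\le6|\mathbf u|_2$. Lemma 1(b) then gives $\mathbf u^{\mathrm T}\widehat\Sigma_1\mathbf u\ge|\mathbf u|_2^2/(2c_0)$, and so $|\mathbf u|_2\le20c_0\xi$. This sublevel set is compact, so a minimizer exists. After projection onto the $s$-sparse vectors, its error is at most $20c_0C_0\widehat\eta$. Taking $C_1=\max(C',20c_0C_0)$ proves $|\boldsymbol\beta^+-\boldsymbol\beta^*|_2\le R^+$.

*Step 4: size of the radius.* We have $R^+=\min(R,C_1\widehat\eta)$. Fix $j$ and $h\in\mathcal G(R)$, and put $\eta=\rho R+R^2/h+hv_j/B_j$. If $\eta\ge cR$, then $R^+\le\eta/c$. Otherwise $h>R/c$ and $v_j/B_j<c^2$. For small $c$, Step 2 gives $\widehat B_j\asymp B_j$ and $\widehat v_j\asymp v_j$, so $\widehat\eta\le C\eta$. Recalling that $B_1\asymp L(h)$ completes the proof. ∎

### S3. Proof of Theorem 2

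Work on the events of Lemmas 1 and 2. Theorem 1 applies to every update, including the two local ones with $\rho^2$ in place of $\delta$. All radii are therefore valid error bounds, and they are nonincreasing. If $\sigma=0$, they are all zero, so assume $\sigma>0$.

For $H\ge\sigma$ we have $L(H)\ge0.8$, and we claim that
$$R^+\le C(\rho R+R^2/H+H\delta^{1/2}).\tag{S.8}$$
This follows from $R^+\le R$ if $R\ge H$ or $R\le H\delta^{1/2}$. Otherwise $\mathcal G(R)$ meets $[H,2H]$, and Theorem 1 applies.

For the two local updates, take $H=\sigma\rho^{-1/2}$ and then $H=\sigma$. The radius falls from $C\sigma$ to $C\sigma\rho^{1/2}$, and then to $R_0\le C\sigma\rho$. For the global updates, take $H=\sigma$. Since $R_g\le C\sigma\rho$, (S.8) becomes $R_{g+1}\le C\rho R_g+C\sigma\delta^{1/2}$. Iterating, with $C\rho\le1/2$, proves the theorem. ∎

### S4. Proof of Theorem 3

Condition on the training data, on the event of Theorem 2. Let $U=\mathbf x^{\mathrm T}(\boldsymbol\beta^*-\widehat{\boldsymbol\beta}^{(t)})$ and $Q(y)=EF(y-U)$. Then $EU=0$ and $EU^2\le CR_t^2$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), applied to the $N/2$ holdout residuals, gives $\sup|\widehat F-Q|\le(\ell/N)^{1/2}$ with probability at least $1-2e^{-\ell}$.

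It suffices to show that
$$F(y-b)-b\le\widehat F(y)\le F(y+b)+b\quad\text{for all }y,\tag{S.9}$$
with $b$ of the claimed order. Indeed, $b$ is small under our assumptions, so with $u=2c_1b$, Condition (C3) gives
$$\widehat F(\alpha_k^*-b-u)<\tau_k<\widehat F(\alpha_k^*+b+u).$$
Thus $|\widehat\alpha_k^{(t)}-\alpha_k^*|\le(1+2c_1)b$ for every $k$.

*Part (a).* Condition (C4) gives $W(r)\le c_1r^{1+\gamma}$, and Theorem 2 gives $R_t\le C\delta^{1/2}$. By Lemma 3, $\sup|Q-F|\le C\delta^{(1+\gamma)/2}$, which proves (S.9).

*Part (b).* Let $C_2$ be a large constant. Call round $g$ *active* if
$$W(R_g)>C_2\delta^{3/4}\quad\text{and}\quad R_g>\sigma\delta^2.$$
The active rounds form an initial segment, because $R_g$ is nonincreasing and $W$ is nondecreasing.

Suppose round $t$ is not active. If $W(R_t)\le C_2\delta^{3/4}$, then Lemma 3 gives $\sup|Q-F|\le C\delta^{3/4}$. If $R_t\le\sigma\delta^2$, then $\mathrm{pr}(|U|>\delta)\le C\delta^2$. In both cases, (S.9) holds with $b=(\ell/N)^{1/2}+C\delta^{3/4}$. It remains to count the active rounds.

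For an active round, define
$$\zeta_g=\min\{\delta^{1/2}/L(R_g),\ v(R_g)/W(R_g)\}\ge1/N.$$
By this definition,
$$L(R_g)\le\delta^{1/2}/\zeta_g,\qquad W(R_g)\le v(R_g)/\zeta_g\le\delta^{3/4}\zeta_g^{-3/2}+\delta^{7/8}\zeta_g^{-1}.\tag{S.10}$$
Since the round is active, it follows that $\zeta_g\le\bar\zeta$, where $\bar\zeta=(2/C_2)^{2/3}$.

For $\lambda=2^i\ge1$, we have $L(R)\le L(\lambda R)\le\lambda L(R)$. Lemma 4 gives $B_2(\lambda R)\ge cW(R)$. Apply Theorem 1 with $h=\lambda R_g$ and $\lambda\asymp\zeta_g^{-2/5}$. For small $\rho$ and $\bar\zeta$,
$$R_{g+1}/R_g\le C(\rho+\lambda^{-1}+\lambda^{3/2}\zeta_g)\le C(\rho+\zeta_g^{2/5})\le\max(\rho^{1/2},\zeta_g^{1/3}).\tag{S.11}$$

Call an active round *fast* if $\zeta_g\le\max(\rho^{3/2},\delta^{1/20})$, and *slow* otherwise. A fast round multiplies the radius by at most $\rho^{1/30}$. Since $R_0\le\sigma$, the number of fast rounds is at most
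$$1+60\log(1/\delta)/\log(1/\rho)\le C\{1+\log m/\log(n/d)\}.$$

Group the slow rounds according to $\zeta_g\in(\theta^2,\theta]$, where $\theta=\bar\zeta^{\,2^i}$ and $i\ge0$. At most $C\log\log N$ groups are nonempty. Let $g<g'$ belong to one group. Because round $g'$ is active and $\zeta_{g'}>\delta^{1/20}$, (S.10) gives
$$\{\delta L(R_{g'})\}^{1/2}\ge C_2\zeta_{g'}\delta^{3/4}-\delta^{7/8}\ge\zeta_{g'}\delta^{3/4}.$$
Combining this with the second inequality of Lemma 3, and then with (S.10) at $g$, yields
$$\zeta_{g'}^2\delta^{1/2}\le L(R_{g'})\le2\delta^{3/4}\zeta_g^{-3/2}+\frac{R_{g'}}{R_g}\cdot\frac{\delta^{1/2}}{\zeta_g}.$$
The left-hand side is at least $\delta^{24/40}$, and the first term on the right is at most $2\delta^{27/40}$. For small $\delta$, we conclude that
$$R_{g'}/R_g\ge\zeta_g\zeta_{g'}^2/2\ge\theta^7.$$
By (S.11), each round in the group multiplies the radius by at most $\theta^{1/3}$. The group therefore has at most 22 rounds. The total number of active rounds is at most $C\{\log m/\log(n/d)+\log\log N\}$, as required. ∎

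### S5. Proof of Theorem 4

All candidate slopes below are $s$-sparse. Let $W_{\boldsymbol\beta}$ and $\widehat W_{\boldsymbol\beta}$ be the second moduli of the population and training distribution functions of $e_{\boldsymbol\beta}$. Convolution does not increase the modulus, so $W_{\boldsymbol\beta}\le W=W_{\boldsymbol\beta^*}$. Define
$$\widehat L(h)=\sup_{\boldsymbol\beta,\ |A|\le h}P_NI(e_{\boldsymbol\beta}\in A),\qquad\widehat v(h)=\{\delta\widehat L(h)\}^{1/2}+\delta^{7/8}.$$
On the event of Lemma 1, $|\widehat L-L|\le Cv$ and $|\widehat W_{\boldsymbol\beta}-W_{\boldsymbol\beta}|\le Cv$. As in Step 2 of Section S2, $\widehat v\asymp v$.

Using only the training data, choose $\widetilde{\boldsymbol\beta}$ satisfying both of the following, or take zero if there is no such vector:

1. $|P_N\mathbf xI(e_{\widetilde{\boldsymbol\beta}}\in A)|_{(s)}\le C_3\widehat v(|A|)$ for every interval with $0<|A|\le\infty$.
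2. $\widehat W_{\widetilde{\boldsymbol\beta}}(h)\ge\widehat W_{\boldsymbol\beta}(h)-C_3\widehat v(h)$ for every $\boldsymbol\beta$ and every $h>0$.

For large $C_3$, the true slope satisfies both requirements on this event. Let $\widetilde F$ be the empirical distribution function of the holdout residuals at $\widetilde{\boldsymbol\beta}$, and let $Q$ be their population distribution function.

If $\widetilde{\boldsymbol\beta}=\boldsymbol\beta^*$, then $Q=F$. Otherwise $e_{\widetilde{\boldsymbol\beta}}=\varepsilon+rZ$, where $r>0$ and $Z=\mathbf u^{\mathrm T}\mathbf x$ is standard normal, with $\mathbf u$ being $2s$-sparse and $|\mathbf u|_2\le c_0^{1/2}$. The density $q$ of $Q$ satisfies
$$E\{ZI(\varepsilon+rZ>y)\}=rq(y).$$
The first requirement and Lemma 1 therefore give
$$r\sup_yq(y)\le C\delta^{1/2},\qquad r\sup_{|y-y'|\le r}|q(y)-q(y')|\le Cv(r).$$
Since $L(r)\le Cr\sup q$, the first inequality gives $v(r)\le C\delta^{3/4}$. The second gives $W_{\widetilde{\boldsymbol\beta}}(r)\le Cv(r)$. The second requirement, with $\boldsymbol\beta=\boldsymbol\beta^*$, now yields
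$$W(r)\le W_{\widetilde{\boldsymbol\beta}}(r)+Cv(r)\le C\delta^{3/4}.$$
Lemma 3 gives $\sup|Q-F|\le C\delta^{3/4}$. The first two paragraphs of Section S4 complete the proof. ∎

### S6. Proof of Theorem 5

We use Le Cam's argument in the following form. If two data distributions satisfy $1+\chi^2\le e$, their total variation distance is below $2/3$. If the target takes a single value under each, then every estimator errs by at least half the separation, with probability at least $1/6$, under one of them.

*Step 1: the parametric term.* Let $w=1-\tau_0/2$, and define the density
$$f_*(y)=we^y\ \ (y\le0),\qquad f_*(y)=we^{-wy/(1-w)}\ \ (y>0).$$
It is unimodal and Lipschitz, and
$$|f_*(y-u)-f_*(y)|\le C|u|e^{C|u|}f_*(y).\tag{S.12}$$
With slope zero, compare $f_*$ with its shift by $u=cN^{-1/2}$. Then $1+\chi^2\le(1+Cu^2)^N\le e$. Every quantile moves by $u$, and the distribution functions differ by at least $cu$ in the supremum norm. This proves the term $N^{-1/2}$ in all three claims.

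If $p<N^{1/2}$, then $s\le N^{1/4}$ and $\delta^{3/4}\le CN^{-1/2}$, so we are done. Otherwise $s\log p/N\asymp\delta$, which we now assume.

*Step 2: two noise laws.* Set $r^2=c_2s\log p/N$ with $c_2$ small, and let $J=r^{\max(\gamma,1/2)}$. Define
$$f_1(y)=M_a^{-1}f_*(y)\big[1+J\min\{1,(y-a)_+/r\}\big],$$
where $M_a\in[1,1+J]$ is the normalizing constant. By continuity, choose $a$ so that $F_1(a)=\tau_1$. For small $c_2$, all the target quantiles of $F_1$ lie in a fixed compact subset of $(-\infty,0)$. The step thus lies on the increasing part of $f_*$, and $f_1$ is unimodal. It satisfies (C4) because $J\le r^\gamma$.

Let $F_0=F_1*\mathcal N(0,r^2)$, with density $f_0$. It is also unimodal and satisfies (C4). Since $f_0\asymp f_1\asymp f_*$, both laws satisfy (C3) and belong to $\mathcal F_\gamma$.

The second difference of $F_1$ at $a$ with increment $u$ equals $\int(u-|y-a|)_+f_1'(y)\,dy$. It is nonnegative for $u\le|a|$, and at least $cJr$ for $2r\le u\le|a|$. Averaging over $u=r|Z|$, with $Z$ standard normal, gives
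$$F_0(a)-F_1(a)\ge cJr-\mathrm{pr}(r|Z|>|a|)\ge cJr/2.$$
The densities are bounded, so the $\tau_1$-quantiles differ by at least $cJr$. Note that
$$Jr\asymp\delta^{\max\{3/4,(1+\gamma)/2\}}.$$
Moreover, $f_1'\ge c$ near every target quantile. The same calculation therefore separates all $K$ quantiles by at least $cr^2$, which is the separation needed for the $\ell_2$ claim.

*Step 3: indistinguishability.* Under $\mathbb P_0$, take slope zero and noise $F_0$. Under $\mathbb P_1$, take noise $F_1$ and slope $\boldsymbol\beta_{\mathcal S}=rs^{-1/2}\mathbf 1_{\mathcal S}$, where $\mathcal S$ is a uniformly random subset of size $s$. Given $\mathcal S$, one observation has likelihood ratio $l_{\mathcal S}=f_1(Y-\mathbf x^{\mathrm T}\boldsymbol\beta_{\mathcal S})/f_0(Y)$.

Expand $f_1(y-rZ)$ in orthonormal Hermite polynomials of $Z$, with coefficients $g_k(y)$. Then $g_0=f_0$. Put $a_k=\int g_k^2/f_0$. For two supports with $\varrho=|\mathcal S\cap\mathcal S'|/s$, orthogonality gives
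$$E_0(l_{\mathcal S}l_{\mathcal S'})=1+\sum_{k\ge1}\varrho^ka_k\le1+\varrho\sum_{k\ge1}a_k.\tag{S.13}$$
By (S.12),
$$|f_1(y-u)-f_1(y)|\le Cf_*(y)\{|u|e^{C|u|}+JI(|y-a|\le r+|u|)\}.$$
Parseval's identity and $J^2\le r$ now give
$$\sum_{k\ge1}a_k=\int\frac{\operatorname{var}\{f_1(y-rZ)\}}{f_0(y)}\,dy\le C\int\frac{E\{f_1(y-rZ)-f_1(y)\}^2}{f_*(y)}\,dy\le C(r^2+J^2r)\le Cr^2.$$
For independent supports, $|\mathcal S\cap\mathcal S'|$ is hypergeometric. Its moment generating function is at most that of a binomial variable with parameters $s$ and $s/p$ (Hoeffding, 1963). For small $c_2$, it follows that
$$1+\chi^2(\mathbb P_1,\mathbb P_0)\le Ee^{CNr^2\varrho}\le\exp\Big(\frac{s^2}pe^{CNr^2/s}\Big)\le\exp(p^{-\kappa})\le e.\tag{S.14}$$
Le Cam's argument, applied to whichever of the two pairs has the larger separation, proves the theorem. ∎

### S7. Proof of Proposition 1

Use the same form of $r$ and the same prior as in Section S6. Let $\lambda^2=C_4D\log N$ with $C_4$ large, and let $\omega=\lambda/r$. Write $\varphi$ and $\varphi_r$ for the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+r^2)$. Take
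$$f_1(y)=\varphi(y)\{1+\tfrac12\sin(\omega y)\},\qquad F_0=F_1*\mathcal N(0,r^2).$$
Direct calculation gives $f_0=\varphi_r+\frac12\operatorname{Im}G$, where $G(y)=e^{-\omega^2/2}\varphi_r(y-\mathrm i\omega)$. For real $y$, $|G(y)|\le e^{-\lambda^2/4}\varphi_r(y)$. Both densities are thus comparable to normal densities.

We have $|F_0(0)-1/2|\le e^{-\lambda^2/4}$. Integration by parts gives $F_1(0)=1/2-\varphi(0)/(2\omega)+O(\omega^{-2})$. The medians therefore differ by at least $c/\omega$, as claimed.

Gaussian integration by parts gives $g_k=(-r)^kf_0^{(k)}/\sqrt{k!}$. Cauchy's estimate on a circle of radius $1/\omega$ gives $|G^{(k)}(y)|\le Ck!\,\omega^ke^{|y|}|G(y)|$. Also $\int(\varphi_r^{(k)})^2/\varphi_r\le k!$. Hence, for large $C_4$,
$$\sum_{k=1}^Da_k\le C\sum_{k=1}^D\big(r^{2k}+k!\,\lambda^{2k}e^{-\lambda^2/2}\big)\le Cr^2.$$

The orthogonal projection of the likelihood ratio onto the allowed statistics truncates each observation's Hermite expansion at degree $D$. The calculation in (S.13) and (S.14) bounds its squared norm by $\exp(p^{-\kappa})\le1+2p^{-\kappa}$. Its mean is one, so the Cauchy–Schwarz inequality finishes the proof. ∎
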